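# The Optimal Intermediate Performance of LT Codes under Iterative Decoding

Claude

*Autonomous unpublished manuscript*

*Abstract*— How many output symbols of an LT code does the iterative decoder need in order to recover a fraction $z<1$ of the inputs, in the limit of large block length? Sanghavi found the minimum number per input, $r^*(z)$, for $z\le 2/3$, and left the optimal degree distribution for larger $z$ open.

We *(a)* characterize the optimal distributions for every $z$ by a finite system of equations and sign conditions, and solve it in closed form up to $z=(3+\sqrt3)/6$; *(b)* show that $(1-r^*(z))/(1-z)$ is nonincreasing with a limit in $[0.4175,0.448]$, whereas Sanghavi's truncated soliton distributions give $0.4036\ldots$; and *(c)* prove that the number of degrees in an optimal distribution has order between $\log^2\frac1{1-z}$ and $\log^8\frac1{1-z}$ as $z\to1$. The truncated soliton uses about $\frac1{1-z}$ degrees, and is not optimal for any $z>2/3$.

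## I. INTRODUCTION

An LT code [1] produces an unlimited stream of independent random parities of a block of inputs. With a soliton-type degree distribution, an iterative decoder recovers the block once it has slightly more parities than there are inputs. With fewer parities it recovers almost nothing. Other distributions are therefore needed when only a fraction $z$ of the block is wanted. This happens in at least two settings:

- In Raptor codes [2], a precode supplies the inputs that the LT decoder misses.
- In streaming to users with different demands [5], and in random access to coded DNA storage [6], partial recovery is itself the goal.

Sanghavi [4] used a theorem of Darling and Norris [3] to express the least normalized number of outputs, $r^*(z)$, as the value of a linear program. He showed that degree one alone is optimal for $z\le\frac12$, and degree two alone for $\frac12\le z\le\frac23$. For $z>\frac23$ he gave a numerical outer bound and a family of truncated soliton distributions that come close to it, and he asked for the exact optimum. He also observed numerically that the dual optimum has finitely many atoms, whose number grows as $z\to1$.

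To our knowledge the question has stayed open, and the 2026 paper [6] still uses the bounds of [4]. Li and Soljanin [5] solve discretized multi-user versions of the program. Sparse optimal distributions have been seen in computations for related problems: by Yin and Wang [7] for batched sparse codes, and by Hofmeister, Bitar and Yaakobi [6], who observe isolated degrees and adjacent pairs when minimizing the expected recovery time.

Table I summarizes our results. Here and below, $\epsilon=1-z$ and $T=\log(1/\epsilon)$.

**Table I. Main results (LT codes, iterative decoder, large block length).**

| | Sanghavi [4] | This paper |
|---|---|---|
| Exact description of the optimum | $z\le2/3$ | all $z<1$, by a finite system (Theorem 1) |
| Closed form | $z\le 2/3$ | $z\le0.7886\ldots$ (Corollary 1) |
| Achieved $(1-r)/\epsilon$ as $z\to1$ | $0.4036\ldots$ | optimal limit, in $[0.4175,0.448]$ (Theorem 2) |
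| Number of degrees used | about $1/\epsilon$ | between $cT^2$ and $CT^8$ at the optimum (Theorem 3) |

Theorem 1 uses zero counting in the style of the Markov–Krein theory of quadrature [8]; see also [9] for one-sided approximation without sign constraints on the coefficients. Here the set of exponents is itself unknown, so we count zeros on the primal and dual sides together. The upper bound in Theorem 3 comes from a local, quantitative version of this two-sided count.

Section II recalls the codes and Section III the linear program. The results are proved in Section IV, and Section V discusses what remains open.

## II. BACKGROUND: RATELESS CODES

There are $k$ input bits and a distribution $P$ on the positive integers.

**Encoding:** Each output is the XOR of $d$ distinct, uniformly chosen inputs, where the degree $d$ is drawn from $P$.

**Decoding:** While some output involves exactly one unknown input, the decoder solves for that input and substitutes it into the other outputs.

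The limiting soliton distribution is $I(1)=0$ and $I(d)=\frac1{d(d-1)}$ for $d\ge2$. The derivative of its generating function is
$$L(t)=-\log(1-t)=\sum_{j\ge1}\frac{t^j}{j}.$$

Let $\mathcal P$ be the generating function of $P$, and put
$$s(r,P)=\inf\{t\in[0,1): r\mathcal P'(t)<L(t)\}\wedge1 .$$
Suppose that a $\mathrm{Poisson}(rk)$ number of outputs is received and that $r\mathcal P'>L$ on $[0,s(r,P))$. Then the decoded fraction tends to $s(r,P)$ as $k\to\infty$ [3]. If the inequality is not strict, adding an arbitrarily small rate of degree-one outputs brings the decoded fraction arbitrarily close to $s(r,P)$ [4, Lemma 1]. As in [4], we therefore measure performance by $s(r,P)$.

## III. PROBLEM STATEMENT: THE OPTIMAL DISTRIBUTION

Fix $z\in(0,1)$, and let $r^*(z)$ be the least $r$ such that $s(r,P)\ge z$ for some $P$. Put $a_d=rP(d)$, and write
$$B(t)=\sum_{d\ge1}d\,a_dt^{d-1}=\sum_{j\ge0}b_jt^j,\qquad \Delta(t)=B(t)-L(t)=\sum_{d\ge1}d\,(a_d-I(d))\,t^{d-1}.$$
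We call $a\ge0$ (or $B$) *feasible* if $\Delta\ge0$ on $[0,z]$. Its *cost* is $\sum_da_d=\int_0^1B$. Thus $r^*(z)$ is the least cost of a feasible sequence. Since $I$ is feasible, $r^*(z)\le1$.

For a finite positive measure $\mu$ on $(0,z]$, put
$$F(s)=1-s\int t^{s-1}\,d\mu(t).$$
We call $\mu$ *dual feasible* if $F(d)\ge0$ for all integers $d\ge1$. The two programs, both from [4], are linked by the identity
$$\sum_d a_d-\int L\,d\mu=\sum_d a_dF(d)+\int\Delta\,d\mu. \tag{1}$$
Let $m=\lceil1/\epsilon\rceil$. The next lemma collects the duality facts we need, which are essentially those of [4].

*Lemma 1:* Both optima are attained, and $\max_\mu\int L\,d\mu=r^*(z)$. If $a$ and $\mu$ are optimal, then $a$ is supported in $\{1,\dots,m\}$, $\mu$ has finite support, $F$ vanishes on the support of $a$, and $\Delta$ vanishes on the support of $\mu$.

*Proof:* For $d\ge m$ and $0<t\le z$ we have $(d+1)t^d<dt^{d-1}$. Moving all mass above degree $m$ to degree $m$ therefore preserves feasibility. The program in $a_1,\dots,a_m$ attains its minimum, and is strictly feasible for large $a_1$.

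Lagrange duality gives a measure on $[0,z]$ of value $r^*(z)>0$ that satisfies the constraints for $d\le m$. Any mass at $0$ can be discarded. The inequality above then gives $F(d)>0$ for $d>m$.

For any optimal pair both terms on the right of (1) vanish. The remaining claims follow, since $\Delta$ is analytic near $[0,z]$ and not identically zero. ∎

## IV. RESULTS

Zeros are always counted with multiplicity. We use two classical facts [10, Part V]. A real power series converging on $(0,1)$ has at most as many zeros there as its coefficients have sign changes. A nonzero function $\sum_ip_i(s)e^{\lambda_is}$, with real polynomials $p_i$ and distinct real $\lambda_i$, has at most $\sum_i(\deg p_i+1)-1$ real zeros. In particular, if $\mu$ has $n$ atoms, then $F$ has at most $2n$ real zeros.

**The exact optimum.** Split a finite set $S$ of positive integers into *runs*, that is, maximal sets of consecutive integers. The *neighbors* of a run are the integers just below and just above it. Put
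$$\kappa(S)=\sum_{\text{runs}}\lceil\text{length}/2\rceil .$$
This is the least number of pairs $\{d,d+1\}$ that cover $S$. It is also the largest size of a subset of $S$ with no two consecutive elements.

*Lemma 2:*

(a) Let $a\ge0$ have finite support $S$, and suppose that the first nonzero term of $(a_d-I(d))_d$ is positive. Then $\Delta$ has at most $2\kappa(S)-1$ zeros in $(0,1)$.

(b) Let $\mu$ consist of $n$ atoms. Suppose that $F=0$ on $S$, and that $F\ge0$ at the neighbors of every run of odd length. Then $F$ has at least $2\kappa(S)$ real zeros within distance $1$ of $S$, so $\kappa(S)\le n$. If $\kappa(S)=n$, then $\mu$ is dual feasible.

*Proof:* (a) The coefficients of $\Delta$ start positive and end negative, so they have an odd number $2\ell-1$ of sign changes. There are then $\ell$ positive coefficients separated by negative ones. Their degrees lie in $S$ and no two are consecutive, so $\ell\le\kappa(S)$.

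(b) Let $p(s)=\prod_{d\in S}(s-d)$. Group the odd runs into maximal chains in which successive runs share a neighbor. A chain of $\ell$ runs has neighbors $u_0<\dots<u_\ell$. The sign of $p$ alternates on these points, so the sign of $F/p$ alternates weakly.

We claim that $F/p$ has at least $\ell$ zeros in $[u_0,u_\ell]$. Otherwise, the monic polynomial $q$ with the same zeros in this interval has degree less than $\ell$, and it also alternates weakly. Its divided difference at $u_0,\dots,u_\ell$ is zero and is a sum of terms of one sign. So $q$ vanishes at all $\ell+1$ points, which is impossible.

Different chains give disjoint intervals. Hence $F$ has at least $|S|+\#\{\text{odd runs}\}=2\kappa(S)$ zeros within distance $1$ of $S$.

If $\kappa(S)=n$, there are no further zeros. The interval of each chain, and the interval spanned by each even run, then contains an even number of zeros of $F$. Since $F(s)\to1$ as $s\to\infty$, $F$ is positive outside these intervals. At the integers inside them, $F\ge0$ by hypothesis. ∎

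At an optimum both counts are forced to be exact. This reduces the infinitely many constraints to a few sign checks.

*Theorem 1:* Let $0<z<1$. A sequence $a\ge0$ with support $S$ is optimal if and only if $S$ is finite and nonempty and, with $n=\kappa(S)$, there are nodes $0<t_1<\dots<t_n=z$ and weights $w_i>0$ such that the following hold for $F(s)=1-s\sum_iw_it_i^{s-1}$.

1) $B(t_i)=L(t_i)$ for $i\le n$, and $B'(t_i)=L'(t_i)$ for $i<n$.
2) $\sum_iw_it_i^{d-1}=1/d$ for all $d\in S$.
3) $F\ge0$ at the neighbors of every odd run of $S$, and the first nonzero term of $(a_d-I(d))_d$ is positive.

In that case
$$r^*(z)=\sum_{i=1}^nw_i\log\frac1{1-t_i}. \tag{2}$$
The nodes and weights are uniquely determined by $z$, and $\Delta$ has exactly the $2n-1$ zeros in $(0,1)$ listed in 1). The optimal sequence is unique for all but finitely many $z$ in each interval $(0,z_0]$ with $z_0<1$.

*Remark:* For given $S$, conditions 1) and 2) are $|S|+2n-1$ equations in equally many unknowns. By Lemma 1, only sets $S\subseteq\{1,\dots,m\}$ can occur.

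*Proof:* Suppose that 1)–3) hold. By Lemma 2(a), $\Delta$ has double zeros at $t_1,\dots,t_{n-1}$, a simple zero at $z$, and no others in $(0,1)$. It is positive just to the right of $0$, so $a$ is feasible. By Lemma 2(b), the measure with mass $w_i$ at $t_i$ is dual feasible. The right side of (1) vanishes, which proves optimality and (2).

Conversely, let $a$ be optimal, and let $\mu$ be any dual optimum, say with $n$ atoms. Lemmas 1 and 2(b) give $\kappa(S)\le n$. Feasibility forces the first nonzero coefficient of $\Delta$ to be positive, so $\Delta$ has at most $2\kappa(S)-1\le2n-1$ zeros in $(0,1)$. But each atom is a zero, and each atom below $z$ is at least a double zero. Hence $z$ is an atom, $\kappa(S)=n$, and there are no other zeros. Conditions 1)–3) follow.

This also shows that every dual optimum has the same nodes, namely the zeros of $\Delta$ in $(0,1)$. The weights are then determined by 2), because $|S|\ge n$ and a nonzero sum of $n$ exponentials has fewer than $n$ real zeros.

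Finally, suppose that there are two optimal polynomials $B$. Their difference has at least $2n-1$ positive zeros, and so at least $2n$ nonzero coefficients. The set $Z\subseteq\{1,\dots,m\}$ of positive integer zeros of $F$ therefore has exactly $2n$ elements. If two measures with $n$ atoms both have $F=0$ on $Z$, their difference gives a sum of at most $2n$ exponentials with $2n$ zeros, so they coincide. Thus $Z$ determines $\mu$, and hence its largest atom $z$. For $z\le z_0$ there are finitely many possible $Z$. ∎

We now solve the system on the first interval beyond $2/3$.

*Corollary 1:* Let $\frac23<z\le z_1=\frac{3+\sqrt3}6$, and put $x=\frac{3z-2}{6z-3}$ and $q=3(2z-1)^2$. Then
$$r^*(z)=\frac{q\log\frac{6z-3}{3z-1}+\log\frac1{1-z}}{1+q}.$$
An optimal $B$ is the quadratic that is tangent to $L$ at $x$ and equal to $L$ at $z$. It uses the degrees $1$, $2$ and $3$.

*Proof:* We have $\int_0^1(t-x)(t-z)\,dt=0$. The weights $\frac q{1+q}$ at $x$ and $\frac1{1+q}$ at $z$ integrate $1$ and $t$ exactly over $[0,1]$, and hence also $t^2$. Moreover $F(0)=1$, and
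$$F(4)=4\int_0^1(t-x)(t-z)(t-\tfrac12)\,dt=\frac{1-x-z}3\ge0,$$
since $x$ increases with $z$ and equals $1-z_1$ at $z_1$.

The divided differences of $L$ of positive order are positive and increasing in each argument. The interpolation formula gives $\Delta(t)=L[x,x,z,t](t-x)^2(z-t)$, so $b_0=\Delta(0)>0$. Next,
$$0<b_2=L[x,x,z]\le L[1-z_1,1-z_1,z_1]=1.75\ldots$$
Since $x<\frac14$, we get $b_1=L'(x)-2xb_2>0$. So Theorem 1 applies with $S=\{1,2,3\}$ and $n=2$. ∎

For comparison, the truncated soliton of [4, Lemma 4] is defined for $z>\frac23$ as follows. Choose $M\ge3$ with $\frac{M-1}M\le z\le\frac M{M+1}$. Take $a_d=I(d)$ for $d<M$ and $a_d=0$ for $d>M$, and choose $a_M$ so that $\Delta(z)=0$. It is shown there that $\Delta>0$ on $(0,z)$ and that the cost is
$$\hat r(z)=1-\frac1M\Big(1-\sum_{i\ge0}\frac{z^{i+1}}{M+i}\Big). \tag{3}$$
For example, $\hat r(\frac34)=0.8770\ldots$, while $r^*(\frac34)=0.8703\ldots$

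*Corollary 2:* $r^*(z)<\hat r(z)$ for every $z\in(\frac23,1)$.

*Proof:* If the truncated soliton were optimal, $z$ would be its only node. Its support contains $2$ and $3$, so $2w_1z=3w_1z^2=1$. This forces $z=\frac23$. ∎

**Behavior near $z=1$.** By (3),
$$\frac{1-\hat r(z)}{1-z}\to1-\int_0^\infty\frac{e^{-u}}{1+u}\,du=0.4036\ldots$$
The optimum has a strictly larger constant.

*Theorem 2:* The function $\gamma(z)=(1-r^*(z))/(1-z)$ is nonincreasing on $(0,1)$. It satisfies $\gamma(z)\ge0.4175$ for all $z$, and $\gamma(z)\le0.448$ for $z\ge0.954$. In particular,
$$r^*(z)=1-(c^*+o(1))(1-z)\quad\text{as }z\to1,\qquad 0.4175\le c^*\le0.448 .$$

*Proof:* Let $z<z'$ and $\rho=(1-z')/(1-z)$, and let $B$ be optimal for $z'$. Consider
$$\widetilde B(t)=B(1-\rho+\rho t)-L(1-\rho)=L(t)+\Delta(1-\rho+\rho t).$$
Its constant term is $\Delta(1-\rho)\ge0$, its other coefficients are nonnegative, and it dominates $L$ on $[0,z]$. Its cost is
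$$1+\rho^{-1}\int_{1-\rho}^1\Delta\le1+\rho^{-1}\int_0^1\Delta=1-\frac{1-r^*(z')}\rho .$$
Hence $\gamma(z)\ge\gamma(z')$.

For the upper bound, take the five-point Gauss–Legendre rule on $[0,1]$. It is dual feasible, because every $t^j$ has a nonnegative tenth derivative. To six decimals, its nodes are $0.046910$, $0.230765$, $0.5$ and their reflections about $\frac12$, with weights $0.118463$, $0.239314$, $0.284444$. Its value on $L$ exceeds $0.97899$. So $\gamma<0.448$ at its largest node, which is below $0.954$.

For the lower bound, let $E_1(y)=\int_y^\infty e^{-u}\,du/u$ and
$$h(y)=1.264\,e^{-2y}+0.201\,e^{-y}-E_1(y).$$
We check that $h>0$ on $[0.4,\infty)$. The function
$$ye^yh'(y)=1-y(2.528\,e^{-y}+0.201)$$
has at most three zeros, and its signs at $0.4$, $2.7$, $2.8$, $\infty$ are $+,-,+,-$. So $h$ has just one interior local minimum on this half-line, located in $(2.7,2.8)$, and eventually decreases to $0$.

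On $[2.7,2.8]$ the displayed function is increasing and exceeds $-0.0015$, so $h'>-4\cdot10^{-5}$ there. The values $E_1(0.4)=0.702380\ldots$ and $E_1(2.7)=0.0191818\ldots$ give $h(0.4)>3\cdot10^{-4}$ and $h(2.7)>3\cdot10^{-5}$. This proves positivity.

Now put $\Lambda=0.4/\epsilon$ and $B(t)=L(t)+h(\Lambda(1-t))$. Then $B\ge L$ on $[0,z]$, and $b_0=h(\Lambda)>0$. For $j\ge1$, the coefficient of $t^j$ in $E_1(\Lambda(1-t))$ is
$$\frac1{j!}\int_\Lambda^\infty e^{-u}u^{j-1}du\le\frac1j,$$
so $b_j\ge0$. The cost is at most $1+\Lambda^{-1}\int_0^\infty h=1-0.167/\Lambda=1-0.4175\,\epsilon$. ∎

The numerical value $r^*(0.98)\approx0.9914$ in [5, Table I] corresponds to $\gamma\approx0.43$, in agreement with these bounds.

**The number of degrees.** We finally bound the size of the system in Theorem 1. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

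*Theorem 3:* Let $\frac23\le z<1$ and $T=\log\frac1{1-z}$.

(a) Every feasible sequence of cost at most $1$ uses at least $cT^2$ degrees.

(b) For $0<\eta<1$, some feasible sequence of cost at most $r^*(z)+\eta$ uses at most $CT(T+\log\frac1\eta)$ degrees.

(c) Every optimal sequence uses at most $CT^8$ degrees.

Since $n\le|S|\le2n$, the number of atoms of the dual optimum also lies between $cT^2$ and $CT^8$. In particular it tends to infinity, as the computations in [4] suggested. Taking $\eta=0.4\epsilon$ in (b) and using Theorem 2 shows that (a) has the right order.

Parts (a) and (c) are trivial for bounded $T$, so in their proofs we assume that $T$ is large.

*Proof of (a):* Since $B$ is nondecreasing, $\int_z^1(L-B)\le\int_z^1(L-L(z))=\epsilon$. The cost bound therefore gives $\int_0^z\Delta\le\epsilon$.

Let $0\le t\le1-\sqrt\epsilon$ and $0\le u\le\epsilon^{3/4}$. Then $t+u\le z$ and $\Delta(t+u)\ge\Delta(t)-2\epsilon^{1/4}$. Integrating over $u$ gives
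$$0\le\Delta(t)\le3\epsilon^{1/4}\qquad(0\le t\le1-\sqrt\epsilon). \tag{4}$$

Let $J$ be a power of two in $[\epsilon^{-1/4},\epsilon^{-1/3}]$, and let $\mathcal J=\{j\in[J,2J):b_j>0\}$. There are at least $cT$ such $J$. It suffices to rule out $|\mathcal J|\le\ell:=\lfloor c_0T\rfloor$ for a small constant $c_0$. Suppose that this bound holds. Put $y_j=e^{-j/J}$ and
$$Q(y)=y\,(y-e^{-2})(e^{-1}-y)\,\big(1-(y-\tfrac14)^2\big)^{C_1\ell}\prod_{i\in\mathcal J}(y-y_i)^2,$$
where $C_1$ is a large integer constant. Then $\sum_jb_jQ(y_j)\le0$.

Write $Q(y)=\sum_{v\ge1}Q_vy^v$, so that $\sum_v|Q_v|\le e^{C\ell}$. By (4),
$$\sum_{j\ge1}\frac{Q(y_j)}j\le-\sum_{v\ge1}Q_v\,\Delta(e^{-v/J})\le3e^{C\ell-T/4}. \tag{5}$$

We now bound the left side from below. A negative term has $|y_j-\frac14|>0.1$. Since $\sum_jy_j/j\le T$, the negative terms total at most $T(0.99)^{C_1\ell}$ in absolute value.

There are $J'\ge J/6$ indices $j\notin\mathcal J$ with $|y_j-\frac14|\le0.05$, and they all lie in $[J,2J)$. For fixed $i\in\mathcal J$, the product of $|j-i|$ over these indices is at least $J'!/2^{J'}$. So the geometric mean of $|y_j-y_i|$ is at least $c$. By the arithmetic–geometric mean inequality, these indices contribute at least $e^{-C_2\ell}(0.9975)^{C_1\ell}$, with $C_2$ independent of $C_1$.

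For large $C_1$, the left side of (5) is thus at least $e^{-C\ell}$. This contradicts (5) when $c_0$ is small. ∎

*Proof of (b):* Start from an optimal $B$. It has degree less than $m$, and $B(1)\le m$. Let $\ell=\lceil\log_3(m/\eta)\rceil$. On each of the $O(T)$ dyadic blocks $[J,2J)$, Carathéodory's theorem replaces $(b_j)$ by a nonnegative vector with at most $\ell+2$ nonzero entries, while preserving $\sum b_j/(j+1)$ and $\sum b_jj^v$ for $0\le v\le\ell$.

For $0<t\le1$, the function $s\mapsto t^s$ is bounded by $1$ on $\operatorname{Re}s\ge0$. By Cauchy's estimates, its Taylor polynomial of degree $\ell$ at $3J/2$ has error at most $3^{-\ell}/2$ on the block. Hence $B(t)$ changes by at most $m3^{-\ell}\le\eta$ in total. Adding $\eta$ to $b_0$ restores feasibility. ∎

Part (c) needs two more lemmas. The idea is that many zeros of $F$ force many nodes, and many zeros of $\Delta$ force many degrees. Together these make the counting function of the nodes almost concave on a logarithmic scale. That function starts at zero, because no node exceeds $z$, so it cannot grow quickly.

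Fix an optimal pair, and put $x_i=-\log t_i\ge\epsilon$. We consider the Laplace transform $\Phi(s)=\int e^{-sx}\,d(\beta-\nu)(x)$ in two cases.

- *Case 1.* The measure $\beta$ has Lebesgue density $\omega(x)=e^{-x}\mathbf 1_{x>0}$, and $\nu$ has mass $w_i$ at $x_i$. Then $\Phi(s)=F(s+1)/(s+1)$.
- *Case 2.* The measure $\beta$ has density $\omega(x)=x^{-1}\mathbf 1_{x\ge1}$ with respect to counting measure on $\mathbb Z$, and $\nu$ has mass $b_j$ at $j$. Then $\Phi(s)=-\Delta(e^{-s})$.

In either case, let $y_1,y_2,\dots$ now denote the positive real zeros of $\Phi$. There are at most $2n\le2m$ of them. In Case 1 they are at most $m$, by Lemma 2(b). In Case 2 they are the $x_i$, all double except $x_n$, by Theorem 1. Define
$$D(\xi)=\sum_l\frac{2y_l}{y_l^2+\xi^2},$$
and write $D_1$ and $D_2$ for this function in the two cases.

On $\operatorname{Re}s>0$ we have $|\Phi|\le2$ in Case 1, and $|(1-e^{-s})\Phi(s)|\le2m+5$ in Case 2. Dividing a bounded analytic function by a finite Blaschke product formed from its zeros does not increase its supremum. So in both cases
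$$|\Phi(s)|\le e^{2T}\max\Big(1,\frac1{\operatorname{Re}s}\Big)\prod_l\Big|\frac{s-y_l}{s+y_l}\Big|. \tag{6}$$

Set $\delta=T^{-2}$ and $K=1000\,T^5$. The next lemma bounds the gaps between atoms of $\nu$. It is related in spirit to the zero-density results for Müntz polynomials in [11]. Its test function is a standard band-limited one, of the kind used by Selberg and Logan.

*Lemma 3:* Let $0<X,\xi\le e^{6T}$, with $X\le1$ in Case 1 and $\xi\le1$ in Case 2. If $X\xi\ge K$ and $D(\xi)\ge(1+\delta)X$, then $\nu$ has an atom at distance less than $\pi(1+\delta)/\xi$ from $X$.

*Proof:* Put $\sigma^2=X/\xi$, $\alpha=\delta\xi/25$ and $g(x)=e^{-(x-X)^2/2\sigma^2}$. Note that $1/\alpha\le e^{6T}$. Let $\zeta$ be a standard normal variable, and let $|v|\le\xi$. Completing the square in $g(x)e^{\alpha x}$ and writing the resulting Gaussian as a characteristic function gives
$$\Big|\int g(x)e^{-ivx}d(\beta-\nu)\Big|\le e^{\alpha X+\alpha^2\sigma^2/2}\;\mathbb E\,|\Phi(s)|,\qquad s=\alpha+i(v+\zeta/\sigma).$$

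For $y>0$ we have $\big|\frac{s-y}{s+y}\big|\le\exp(-2\alpha y/|s+y|^2)$. Also $|s+y|\le(1+u)|y+i\xi|$, where $u=(\alpha+|\zeta|/\sigma)/\xi$. Since $(1+u)^{-2}\ge1-2u$, the product in (6) is at most
$$\exp\Big(-\frac{\alpha D(\xi)}{(1+u)^2}\Big)\le\exp\big(-(1+\delta)\alpha X+4\alpha^2\sigma^2+4\alpha\sigma|\zeta|\big).$$
Using $\mathbb Ee^{4\alpha\sigma|\zeta|}\le2e^{8\alpha^2\sigma^2}$, we obtain
$$\Big|\int g(x)e^{-ivx}d(\beta-\nu)\Big|\le2e^{8T-\delta\alpha X+12.5\alpha^2\sigma^2}=2e^{8T-\delta^2X\xi/50}\le2e^{-12T}. \tag{7}$$

Let $f(x)=f_0(\xi(x-X))$, where
$$f_0(u)=\big((1+\delta)^2\pi^2-u^2\big)\frac{\cos^2(u/2)}{(\pi^2-u^2)^2}.$$
The function $f_0$ is entire of exponential type $1$, and $|f_0(u)|\le C/(1+u^2)$ on $\mathbb R$. So $f$ is a superposition of the functions $e^{-ivx}$, $|v|\le\xi$, with total absolute weight at most $C$. By (7),
$$\Big|\int fg\,d(\beta-\nu)\Big|\le Ce^{-12T}. \tag{8}$$
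Poisson summation over the odd multiples of $\pi$ shows that $\int\cos^2(u/2)/(\pi^2-u^2)\,du=0$. Hence $\int f_0\ge c\delta$.

Consider the ratio $\rho(x)=g(x)\omega(x)/\omega(X)$. For $x\ge X/2$ we have $|\log(\omega(x)/\omega(X))|\le2|x-X|/X$. For $x<X/2$ we have $\rho(x)\le e^{6T-K/8}$. It follows that $\rho\le1+C/K$ everywhere, and that $\rho\ge1-C/K$ when $|x-X|\le2\pi/\xi$. This last interval contains all points where $f>0$, so
$$f\rho\ge f-(C/K)|f| .$$

In Case 2 we have $\xi\le1$, so $\sum_{j\in\mathbb Z}f(j)=\int f$ by Poisson summation, and $\sum_j|f(j)|\le C/\xi$. In both cases, therefore,
$$\int fg\,d\beta\ge\frac{\omega(X)}\xi\Big(c\delta-\frac CK\Big)\ge c\,\delta e^{-6T}.$$
By (8), $\int fg\,d\nu>0$. So $\nu$ has an atom at a point where $f>0$. ∎

Let $Y(\lambda)$ be the number of Case 1 zeros in $(\lambda,\infty)$, and let $N(X)$ be the number of Case 2 zeros in $(0,X]$. Each of these controls the atoms in the other case:

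- At most $(N(X)+1)/2$ of the $x_i$ lie in $(0,X]$.
- The indices $j\ge\lambda$ with $b_j>0$ can be covered by at most $Y(\lambda)/2+1$ intervals $[j,j+1]$. To see this, apply Lemma 2(b) to $\{d\in S:d\ge\lambda+3\}$, and use one more interval for the indices in $[\lambda,\lambda+2)$.

Let $V$ be the absolute value of a standard Cauchy variable. Integrating $D$ term by term gives
$$\int_\xi^\infty D_1=\pi\,\mathbb EY(\xi V),\qquad\int_0^XD_2=\pi\,\mathbb EN(XV). \tag{9}$$

*Lemma 4:* For $0<X\le\frac12$,
$$N(X)\ge(1-3\delta)\inf_{\xi>0}\Big\{\frac{\xi X}\pi+\mathbb EY(\xi V)\Big\}-CKT. \tag{10}$$
For all $\lambda,X>0$,
$$Y(\lambda)+\frac{\lambda X}\pi\ge(1-3\delta-X)_+\,\mathbb EN(XV)-CKT. \tag{11}$$

*Proof:* Inequality (11) is trivial for $X>1$, so assume $X\le1$. In the positive quadrant, define the regions
$$R_1=\{(x,\xi):x<X,\ (1+\delta)^2x\le D_1(\xi)\},$$
$$R_2=\{(x,\xi):x>\lambda,\ \xi\le X,\ (1+\delta)^2x\le D_2(\xi)\}.$$
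Since $D_1$ is nonincreasing, their areas satisfy
$$|R_1|\ge(1+\delta)^{-2}\inf_{\xi>0}\Big\{\xi X+\int_\xi^\infty D_1\Big\},\qquad|R_2|\ge(1+\delta)^{-2}\int_0^XD_2-\lambda X. \tag{12}$$

Intersect both regions with the square $[0,e^{5T}]^2$. This removes area at most $4m^2e^{-5T}$ from $R_1$. It removes nothing from $R_2$, because $D_2\le4m/\epsilon$. Call a remaining point *good* if $x\xi\ge K$. The points that are not good have area $O(KT)$.

We claim that, above any open interval $(x',x'')$ free of atoms of $\nu$, the good points have area at most $2\pi(1+\delta)$. Suppose that there is a good point above $x_0\in(x',x'')$, and let $(x_0,\xi_0)$ be the highest one. The center $x_0+\pi(1+\delta)/\xi_0$ is at most $(1+\delta)x_0$, so Lemma 3 applies to it with frequency $\xi_0$. This gives
$$(x''-x_0)\,\xi_0\le2\pi(1+\delta).$$
To the right of $x_0$ the region has height at most $\xi_0$. Letting $x_0$ decrease to its infimum proves the claim.

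In Case 1, the atoms split $(0,X)$ into at most $(N(X)+3)/2$ such intervals. Hence
$$|R_1|\le\pi(1+\delta)(N(X)+3)+CKT.$$

In Case 2, cover the atoms in $(\lambda,\infty)$ by at most $Y(\lambda)/2+1$ unit intervals. The area above each is at most $X$. The rest of $(\lambda,\infty)$ consists of at most $Y(\lambda)/2+2$ intervals free of atoms. Hence
$$|R_2|\le\pi(1+\delta+X)(Y(\lambda)+4)+CKT.$$

Combining these bounds with (9) and (12) gives (10) and (11). ∎

*Proof of Theorem 3(c):* Apply (11) with $(\lambda,X)$ replaced by $(\xi V,X/V)$, which leaves the product equal to $\xi X$. Take expectations and substitute into (10). The variable $\xi$ drops out. With $V'$ an independent copy of $V$, we get
$$N(X)\ge(1-3\delta)\,\mathbb E\big[(1-3\delta-X/V)_+\,N(XV'/V)\big]-CKT\qquad(X\le\tfrac12). \tag{13}$$

Let $W=\log(V'/V)$, which is symmetric. Since $\mathbb EV^{\pm1/2}=\sqrt2$, we have $\Pr(W\ge w)\le2e^{-w/2}$ and $\mathbb E\min(1,X/V)\le2\sqrt X$.

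Fix $U\in[-T-2,-1]$, and put $G(u)=N(e^{\min(u,U+1)})$. This function is nondecreasing, is at most $N(e^u)$, and vanishes for $u<-T$. For $u\le U$, (13) gives
$$\mathbb EG(u+W)-G(u)\le(6\delta+2e^{u/2})\,G(U+1)+CKT. \tag{14}$$

We integrate the left side over $u\le U$. On $u<-4T$ it is at most $4me^{(T+u)/2}$, which contributes $O(1)$. On $[-4T,U]$ we use (14). On the other hand, by the symmetry of $W$, the whole integral equals
$$\frac12\,\mathbb E\int_0^{|W|}\big(G(U+v)-G(U-v)\big)\,dv\ \ge\ \frac12\Pr(|W|\ge2)\,\big(G(U+1)-G(U)\big).$$
Therefore
$$N(e^{U+1})-N(e^U)\le C\big(T^{-1}+e^{U/2}\big)N(e^{U+1})+CKT^2. \tag{15}$$

Choose an absolute negative integer $U_0$ such that the coefficient $C(T^{-1}+e^{U/2})$ is at most $\frac12$ for $U\le U_0$ and large $T$. Iterate (15) over the integers from $\lfloor-T\rfloor-1$, where $N(e^U)=0$, up to $U_0$. There are $O(T)$ steps, and the coefficients have a bounded sum. Hence
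$$N(e^{U_0})\le CKT^3\le CT^8.$$

Now apply (10) at $X=e^{U_0}$. It yields some $\xi\le CT^8$ with $\mathbb EY(\xi V)\le CT^8$. Since $Y$ is nonincreasing and $\Pr(V\le1)=\frac12$, we get $Y(\xi)\le CT^8$. At most $\xi+1$ indices $j$ lie below $\xi$, and at most $Y(\xi)+2$ indices $j\ge\xi$ have $b_j>0$. So $|S|\le CT^8$. ∎

## V. DISCUSSION

The truncated soliton is numerically close to optimal in cost, but its shape is quite different from that of the optimum. As $z\to1$, an optimal distribution uses a vanishing proportion of the degrees up to $1/(1-z)$. By Theorems 1 and 3, its optimality is certified by $O(T^8)$ equations and sign conditions.

For a Raptor-type design whose precode tolerates a missing fraction $\epsilon$, Theorem 3(b) with $\eta=\epsilon^2$ attains the optimal constant $c^*$ with $O(\log^2\frac1\epsilon)$ degrees. By Theorem 3(a), no smaller order is possible.

Three questions remain. Beyond $z=(3+\sqrt3)/6$ our description is implicit, and we have no formula for the support $S$. The constant $c^*$ is located only within an interval. Finally, the exponents $2$ and $8$ for the exact optimum do not match. We expect $2$ to be correct, but have not proved it.
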